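\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cres}{c_{\mathrm{res}}}
\newcommand{\resist}{\textup{\texttt{ResIST}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{ResIST Revisited: The Error Floor of Layer-Wise Subnetwork Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem for \resist{}, a protocol that trains a residual
network by dealing its blocks out to workers. The theorem asserts that the loss of a
sufficiently wide network tends to zero at a linear rate. It cannot be proved at full
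strength, because it is false: if no worker holds the whole network, the loss has a floor
that persists as the width tends to infinity. We prove this, and then give a short,
self-contained proof of a corrected theorem. Under weaker conditions on the width and step
size than the original ones, the asserted inequality holds until the loss falls below an
explicit threshold. The threshold is quadratic in the residual scaling constant. It is
zero, so that the original conclusion holds in every round, if no block is dropped or if
the workers are supplied with one whole-network gradient per round.
\end{abstract}

\section{Introduction}

\textbf{Background.}
\citet{dun} introduced \resist{} to lower the communication cost of training residual
networks (ResNets). Each worker receives some of the residual blocks and trains the
resulting shallow network for $\ell$ steps. The blocks are then merged and dealt out again.
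Theorem~3.1 of their paper states that, after $t$ such rounds with step size $\eta$, the
loss of the whole network obeys
\begin{equation}\label{eq:claim}
L(\theta(t))\le\Big(1-\frac{\eta\ell\lambda_0}{2}\Big)^{t}L(\theta(0)),
\end{equation}
where $\lambda_0$ is the least eigenvalue of a limiting Gram matrix. The argument has
eleven lemmas and draws on further lemmas of \citet{du}.

\medskip\noindent
\textbf{This paper.}
Our aim is a simpler proof of \eqref{eq:claim}. \emph{We do not prove the statement as
printed, since it is false.} We refute it and prove a corrected one. The contributions are
as follows.
\begin{itemize}[leftmargin=*]
\item We show that \eqref{eq:claim} fails with probability arbitrarily close to one. This
holds for every data set without parallel inputs, every step size, and every partition rule
under which each worker misses a block (Theorem~\ref{thm:lower}).
\item We show that, under the original hypotheses and even weaker ones, \eqref{eq:claim}
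holds until the loss falls below an explicit threshold $\Phi$ (Theorem~\ref{thm:upper}).
This gives a precise form to the introduction of \citet{dun}, which, unlike their theorem,
mentions an error neighborhood.
\item The same proof gives \eqref{eq:claim} in every round when no block is dropped. It
also gives \eqref{eq:claim} in every round for arbitrary partitions, once the local steps
are corrected with a whole-network gradient.
\item The convergence proof consists of three lemmas and one descent inequality. It imports
only textbook facts from probability, and no result about neural networks.
\end{itemize}

\section{Sub-ResNet Training}

The setting is that of Appendix~B of \citet{dun}, who take the architecture, activation and
initialization from \citet{du}.

\subsection{Model Architecture}

The data are $(x_i,y_i)$, $i\in[n]$, with $\norm{x_i}=1$ and $|y_i|=O(1)$. The activation
$\sigma$ is analytic and not a polynomial, and $\sigma',\sigma''$ are bounded. Softplus is
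an example. Let $c_\sigma=1/\E\sigma(\xi)^2$ for $\xi\sim N(0,1)$. Fix a depth $H\ge2$, a
width $m$ and $\cres\in(0,1)$, and put $\alpha=\cres/H$. For a \emph{mask}
$M=(M_2,\dots,M_H)$, set $\alpha_1=\sqrt{c_\sigma}$ and $\alpha_h=\alpha M_h$ for $h\ge2$.
The masked network is
\[
x^{(0)}=x,\qquad z^{(h)}=W^{(h)}x^{(h-1)},\qquad f_M(\theta,x)=\inner{a,x^{(H)}},
\]
\[
x^{(1)}=\frac{\alpha_1}{\sqrt m}\sigma(z^{(1)}),\qquad
x^{(h)}=x^{(h-1)}+\frac{\alpha_h}{\sqrt m}\sigma(z^{(h)})\quad(2\le h\le H),
\]
and its loss is $L_M(\theta)=\frac12\sum_i(f_M(\theta,x_i)-y_i)^2$. The whole network has
mask $\mathbf 1=(1,\dots,1)$, and for it we write $f$ and $L$. The parameter
$\theta=(W^{(1)},\dots,W^{(H)},a)$ carries the Euclidean norm of its entries. The entries
of $\theta(0)$ are independent $N(0,1)$. We write $\norm{\cdot}_{\rm op}$ for the operator
norm. Positive constants $c,C,c_1,C_0,C_1,C_2$ depend only on $\sigma$ and the bound on the
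labels, and $c,C$ may change from line to line.

\subsection{Sub-ResNet Construction}

In each round, each of $S$ workers receives a binary mask. A worker with mask $M$
\emph{holds} $W^{(1)}$, $a$, and the blocks $W^{(h)}$ with $M_h=1$. Every block is held by
at least one worker, and the masks are independent of $\theta(0)$. The random round-robin
rule of \resist{}, with or without shared blocks, is of this kind.

\subsection{Distributed Training}

A worker with mask $M$ starts at $w=\theta(t)$ and repeats $w\leftarrow w-\eta D_M(w)$ on
the blocks that it holds, $\ell$ times. In \resist{}, $D_M=\nabla L_M$. The results
$w_1,\dots,w_S$ are merged into $\theta(t+1)=\mathcal A(w_1,\dots,w_S)$, where $\mathcal A$
averages each block over the workers that hold it. The map $\mathcal A$ is linear, and
\begin{equation}\label{eq:agg}
\mathcal A(w,\dots,w)=w,\qquad
\norm{\mathcal A(w_1,\dots,w_S)}^2\le\sum_v\norm{w_v}^2 ,
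\end{equation}
by Jensen's inequality in each block. We also consider \emph{corrected} local steps,
\begin{equation}\label{eq:corrected}
D_M(w)=\nabla L(\theta(t))+\sum_i\big(f_M(w,x_i)-f_M(\theta(t),x_i)\big)\nabla f_M(w,x_i).
\end{equation}
This is a different algorithm, which needs one whole-network gradient per round.

\section{Theoretical Result}

We first describe one coordinate of the infinitely wide network at initialization. Take a
finite family of pairs $j=(i,M)$, and write $x_j$ and $M_{j,h}$ for the input and the mask
entries of $j$. Put $\Sigma^{(0)}_{jk}=\inner{x_j,x_k}$ and define
\[
X^{(1)}_j=\sqrt{c_\sigma}\,\sigma(U^{(1)}_j),\qquad
X^{(h)}_j=X^{(h-1)}_j+\alpha M_{j,h}\,\sigma(U^{(h)}_j),\qquad
\Sigma^{(h)}_{jk}=\E X^{(h)}_jX^{(h)}_k ,
\]
where the vectors $U^{(h)}\sim N(0,\Sigma^{(h-1)})$ are independent. The matrix $K^{(H)}$
of \citet[Section~6]{du} is the limiting Gram matrix of the gradients with respect to
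$W^{(H)}$:
\[
K^{(H)}_{jk}=\alpha^2\,\Sigma^{(H-1)}_{jk}\,\E\,\sigma'(U^{(H)}_j)\sigma'(U^{(H)}_k).
\]
For the family $\{(i,\mathbf 1):i\in[n]\}$ and $\delta\in(0,1)$, put
\[
\lambda_0=\lambda_{\min}(K^{(H)}),\qquad
\lambda=\lambda_{\min}(K^{(H)}+\Sigma^{(H)})\ge\lambda_0,\qquad
\Lambda=\log(Hn/\delta).
\]
The claim of \citet{dun} is that, with probability at least $1-\delta$, inequality
\eqref{eq:claim} holds for $t=1,\dots,T$, with $T$ arbitrary, provided that
\begin{equation}\label{eq:hyp}
m=\Omega\Big(\max\Big\{\frac{n^4}{\lambda_0^4H^6},\frac{n^2}{\lambda_0^2H^2},
\frac n\delta,\frac{n^2\Lambda}{\lambda_0^2}\Big\}\Big),\qquad
\eta=O\Big(\frac{\lambda_0H^2}{n^2\ell^2S}\Big).
\end{equation}

\begin{thm}[Error Floor of \resist{}]\label{thm:lower}
Suppose that no two inputs are parallel, and that \resist{} draws its masks from a set
$\mathcal M$ with $\mathbf 1\notin\mathcal M$. Let $d$ be the $L^2$ distance from
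$X^{(H)}_{(1,\mathbf 1)}$ to the span of $\{X^{(H)}_{(i,M)}:i\in[n],\,M\in\mathcal M\}$.
Then $d>0$, and for all fixed $\eta,\ell,t$ and $u>0$,
\[
\limsup_{m\to\infty}\ \PP\big(L(\theta(t))\le u\big)\le\frac{2\sqrt u}{d}.
\]
Consequently, for every $q\in(0,1)$,
\[
\lim_{t\to\infty}\ \limsup_{m\to\infty}\ \PP\big(L(\theta(t))\le q^tL(\theta(0))\big)=0 .
\]
\end{thm}

This refutes the claim, whatever the constants in \eqref{eq:hyp}. Take softplus, $n=1$,
$y_1=0$, $H=12$ and $S=2$, and split blocks $2,\dots,11$ evenly between the workers. Here
$\lambda_0=K^{(H)}_{11}>0$. Fix any $\delta$, $\ell$ and any small $\eta>0$, and let
$q=1-\eta\ell\lambda_0/2$. For a large enough $T$ and all large enough $m$, inequality
\eqref{eq:claim} at $t=T$ has probability less than $1-\delta$. Rescaling the partitioned
blocks by $1/S$ at evaluation, as in Section~2.6 of \citet{dun}, does not help
(Remark~\ref{rem:scale}).

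The original argument breaks at its Lemma~B.9, which bounds the gap between the outputs of a
subnetwork and of the whole network by a quantity proportional to $\eta$. Before the first
local step, this gap is $f_M(\theta(0),x_i)-f(\theta(0),x_i)$. It does not involve $\eta$,
and it does not vanish as $m\to\infty$.

\begin{thm}[Corrected Convergence Rate for \resist{}]\label{thm:upper}
Suppose that $\lambda_0>0$ and
\begin{equation}\label{eq:ourhyp}
m\ge C_1\max\Big\{\frac n\delta,\frac{n^2\Lambda}{\lambda_0^2}\Big\},\qquad
\eta\le\frac{c_1}{n\ell\sqrt S}.
\end{equation}
Put $\Phi=0$ if no block is dropped or if the steps \eqref{eq:corrected} are used.
Otherwise put
\[
\Phi=C_2\,\cres^2\,\frac{Sn^2}{\lambda}\Big(\frac{n\Lambda}{\lambda}+H\Big).
\]
With probability at least $1-\delta$ over $\theta(0)$, the following hold for every sequence
of masks and every $t\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
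\item If $L(\theta(s))\ge\Phi$ for all $s<t$, then
$L(\theta(t))\le(1-\eta\ell\lambda/2)^tL(\theta(0))$. In particular, \eqref{eq:claim} holds.
\item If $(1+\eta\ell\lambda t)^2\,\Phi\le n\Lambda$, then
$L(\theta(t))\le(1-\eta\ell\lambda/2)^tL(\theta(0))+\Phi$.
\end{enumerate}
\end{thm}

Since $\lambda_0\le C/H^2$ by \eqref{eq:pop} below, \eqref{eq:hyp} implies
\eqref{eq:ourhyp}. Thus, when $\Phi=0$, part (a) contains the full conclusion of the
original theorem. When $\Phi>0$, the result is informative only if $\cres$ is small in terms
of the other parameters. For non-parallel inputs,
$\lambda\ge\lambda_{\min}(\operatorname{Cov}X^{(1)})>0$ uniformly in $H$ and $\cres$
(see Lemma~\ref{lem:indep}), so $\Phi=O(\cres^2)$ as $\cres\to0$. The range of $t$ in (b)
then extends well past the time needed to reach the floor, and the exponent $2$ in (b)
cannot be improved (Remark~\ref{rem:sharp}). All proofs are in Appendix~\ref{sec:proof}.

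\section{Related Work}

Linear convergence of gradient descent on the unmasked network is due to \citet{du}. The
forward estimates in Lemma~\ref{lem:stab} and the layer-by-layer concentration in
Lemma~\ref{lem:init} follow their approach. Controlling curvature through the sup norm of
the backpropagated vectors is an idea of \citet{liu}. Smaller widths for unmasked ResNets
were studied by \citet{gulcu}. \emph{We prove the estimates that we need, and do not claim
an optimal width.}

The descent argument rests on the Polyak--\L ojasiewicz (PL) inequality
\citep{polyak,karimi}, in its form for biased gradients \citep{ajalloeian}. Bounding the
path length by the decrease of $\sqrt L$ follows \citet{oymak}. The correction
\eqref{eq:corrected} adapts the control variates of \citet{johnson} and
\citet{karimireddy}. \emph{Our simplification is to treat an entire round of \resist{} as
one biased gradient step.}

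The closest works concern other kinds of subnetwork training. \citet{liao} prove linear
convergence up to a neighborhood for one-hidden-layer networks with masked neurons.
\citet{shulgin} exhibit an irreducible bias of independent subnetwork training on quadratic
objectives. \emph{Theorem~\ref{thm:lower} establishes a floor for the nonlinear network of
\citet{dun}, under their own hypotheses.} Its proof combines the linearization of wide
networks \citep{jacot,lee} with the familiar fact that a Gaussian process keeps a positive
conditional variance at a point where it has not been observed.

\section{Conclusion}

Width alone does not make the whole network fit the data when only its sub-ResNets are
trained. The rate stated by \citet{dun} is valid down to a threshold, and one whole-network
gradient per round removes the threshold. We have not determined the best dependence of
$\Phi$ on $n$, $\lambda$, $S$ and $H$, or the behavior at fixed width beyond the range of
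Theorem~\ref{thm:upper}(b). Our results do not bear on the experimental findings of
\citet{dun}.

\appendix

\section{Proof for \resist{}}\label{sec:proof}

\subsection{Proof Sketch}

Both theorems use a deterministic stability lemma and a lemma on the initialization. For
Theorem~\ref{thm:lower}, we find a Gaussian coordinate of $a$ that affects the whole network
but, to first order, none of the subnetworks. Training never corrects it. For
Theorem~\ref{thm:upper}, we show that near $\theta(0)$ the loss is smooth, satisfies a PL
inequality, and has a gradient close to every local direction. One descent inequality then
controls both the loss and the distance traveled.

We use the following standard facts; see \citet{vershynin} and \citet{price}.
\begin{itemize}[leftmargin=*]
\item A standard Gaussian vector in $\mathbb R^m$, or $m\times m$ matrix, has (operator)
norm above $3\sqrt m$ with probability at most $2e^{-cm}$.
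\item Let $Y_1,\dots,Y_m$ be independent. If their sub-Gaussian norms are at most $C$, then
for fixed $v\in\mathbb R^m$ we have $|\sum_rv_r(Y_r-\E Y_r)|\le C\norm v\sqrt u$
(Hoeffding). If their sub-exponential norms are at most $C$ and $u\le m$, then
$|\frac1m\sum_r(Y_r-\E Y_r)|\le C\sqrt{u/m}$ (Bernstein). Each bound fails with probability
at most $2e^{-u}$. A product of two sub-Gaussian variables is sub-exponential.
\item If $\xi,\xi'$ are standard Gaussians with correlation $\varrho$ and $\psi,\chi$ have
bounded derivatives, then
$\partial_\varrho\E\psi(\xi)\chi(\xi')=\E\psi'(\xi)\chi'(\xi')$ (Price).
\end{itemize}
Since $\alpha H\le1$, nonnegative numbers with $u_h\le(1+C\alpha)u_{h-1}+C\alpha v$ for
$2\le h\le H$ satisfy $u_h\le C(u_1+v)$. We call this Gr\"onwall's inequality. Applied to
$\norm{X^{(h)}_j}_{L^2}$, it gives $\Sigma^{(h)}_{jj}\le C$. Independence of the $U^{(h)}$
gives $\Sigma^{(h)}_{jj}\ge\operatorname{Var}X^{(1)}_j\ge c$. Hence
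\begin{equation}\label{eq:pop}
c\le\Sigma^{(h)}_{jj}\le C,\qquad\lambda_0\le C/H^2,\qquad\lambda\le C .
\end{equation}

\subsection{Stability and Initialization}

Let $\mathcal R$ be the convex set of parameters for which $\norm a$, all
$\norm{W^{(1)}x_i}$, and all $\norm{W^{(h)}}_{\rm op}$ with $h\ge2$ are at most $4\sqrt m$.
For a given input and mask, let $b^{(h)}=(\partial x^{(H)}/\partial x^{(h)})^{\top}a$ and
$s^{(h)}=\sigma'(z^{(h)})\odot b^{(h)}$ for $1\le h\le H$, and let
$B(\theta)=1+\max_h\norm{b^{(h)}}_\infty$. The chain rule gives $b^{(H)}=a$ and
\begin{equation}\label{eq:back}
b^{(h-1)}=b^{(h)}+\frac{\alpha_h}{\sqrt m}W^{(h)\top}s^{(h)},\qquad
\nabla_{W^{(h)}}f_M=\frac{\alpha_h}{\sqrt m}s^{(h)}x^{(h-1)\top},\qquad
\nabla_af_M=x^{(H)} .
\end{equation}

\begin{lem}[Stability]\label{lem:stab}
Fix an input $x_i$, a mask $M\in[0,1]^{H-1}$ and $\theta,\theta'\in\mathcal R$. Write
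$\Delta$ for the change of a quantity from $\theta$ to $\theta'$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{x^{(h)}}$, $\norm{\partial x^{(H)}/\partial x^{(h)}}_{\rm op}$ and
$\norm{\nabla f_M}$ are at most $C$, for $1\le h\le H$;
\item $\norm{\nabla f_M-\nabla f}\le C\cres$;
\item $\sqrt m\norm{\Delta x^{(h)}}+\norm{\Delta z^{(h)}}\le C\norm{\Delta\theta}$;
\item $\norm{\Delta\nabla f_M}\le CB(\theta)\norm{\Delta\theta}/\sqrt m$ and
$B(\theta')\le CB(\theta)(1+\norm{\Delta\theta})$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\norm{x^{(1)}}\le C$. For $h\ge2$,
\[
\norm{x^{(h)}-x^{(h-1)}}\le C\alpha(1+\norm{x^{(h-1)}}),\qquad
\norm{\partial x^{(h)}/\partial x^{(h-1)}-I}_{\rm op}\le C\alpha .
\]
Gr\"onwall's inequality gives the first two bounds. Hence
$\norm{b^{(h)}},\norm{s^{(h)}}\le C\sqrt m$ and $\norm{\nabla_{W^{(h)}}f_M}\le C\alpha_h$.
Since $\sum_h\alpha_h\le C$, the third bound follows.

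(ii) Summing over the layers gives, for every mask,
\[
\norm{x^{(H)}-x^{(1)}}+\frac{\norm{b^{(1)}-a}}{\sqrt m}
+\sum_{h\ge2}\norm{\nabla_{W^{(h)}}f_M}\le C\cres .
\]
By \eqref{eq:back}, both $\nabla f_M$ and $\nabla f$ are within $C\cres$ of the gradient for
the zero mask.

(iii) The case $h=1$ is immediate. For $h\ge2$, apply Gr\"onwall's inequality to
\[
\norm{\Delta z^{(h)}}\le C\norm{\Delta\theta}+4\sqrt m\norm{\Delta x^{(h-1)}},\qquad
\norm{\Delta x^{(h)}}\le\norm{\Delta x^{(h-1)}}+\frac{C\alpha}{\sqrt m}\norm{\Delta z^{(h)}}.
\]

(iv) We have $\norm{\Delta b^{(H)}}\le\norm{\Delta\theta}$. By (iii) and \eqref{eq:back},
\[
\norm{\Delta s^{(h)}}\le C\norm{\Delta b^{(h)}}+CB(\theta)\norm{\Delta\theta},\qquad
\norm{\Delta b^{(h-1)}}\le\norm{\Delta b^{(h)}}
+C\alpha\big(\norm{\Delta\theta}+\norm{\Delta s^{(h)}}\big).
\]
Gr\"onwall's inequality, run backward, bounds $\norm{\Delta b^{(h)}}$ and
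$\norm{\Delta s^{(h)}}$ by $CB(\theta)\norm{\Delta\theta}$. This gives the bound on
$B(\theta')$. Together with (iii) and \eqref{eq:back}, it gives the bound on
$\Delta\nabla f_M$.
\end{proof}

Let $Q=\{r\in[m]:|a_r(0)|\le3\}$, and let $\nabla_Q$ denote the gradient with respect to $a$
and the rows of $W^{(H)}$ indexed by $Q$. For $\xi\sim N(0,1)$, put
$\nu=\E[\xi^2;|\xi|\le3]>0.97$.

\begin{lem}[Initialization]\label{lem:init}
Fix a family of $N$ pairs $j=(i,M)$, with $M\in[0,1]^{H-1}$, in which every input occurs.
Write $f_j=f_M(\cdot,x_i)$. Let $\Lambda_N=\log(HN/\delta)$, suppose $m\ge C\Lambda_N$, and
put $\tau=\sqrt{\Lambda_N/m}$. With probability at least $1-\delta$, the following hold at
$\theta(0)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The ball of radius $\sqrt m$ about $\theta(0)$ lies in $\mathcal R$.
\item For all $j,k$,
\[
|\inner{x^{(H)}_j,x^{(H)}_k}-\Sigma^{(H)}_{jk}|\le C\tau,\qquad
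|\inner{\nabla_Qf_j,\nabla_Qf_k}-\Sigma^{(H)}_{jk}-\nu K^{(H)}_{jk}|\le C\tau .
\]
\item For all $j$, we have $|f_j|\le C\sqrt{\Lambda_N}$ and
$B(\theta(0))\le C\sqrt{\Lambda_N+\log m}$. For all inputs and all binary masks,
$|f_M-f|\le C\cres\sqrt{H+\Lambda_N}$.
\end{enumerate}
\end{lem}

\begin{proof}
Each part is allowed failure probability $\delta/3$. Part (i) follows from the Gaussian norm
bound.

(iii) Condition on matrices $W^{(h)}$ that obey the norm bounds. Then $f_j$, each coordinate
of each $b^{(h)}$, and $f_M-f$ are linear forms in the Gaussian vector $a$. By
Lemma~\ref{lem:stab}(i) and (ii), their standard deviations are at most $C$, $C$ and
$C\cres$. Take a union bound over at most $N$, $NHm$ and $N2^H$ forms, respectively.

(ii) Let $\psi,\chi\in\{1,\sigma,\sigma'\}$ and $F(A)=\E\psi(U)\chi(V)$ for
$(U,V)\sim N(0,A)$. If the diagonals of $A$ and $A'$ are at most $C$, and that of $A$ is at
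least $c$, then
\begin{equation}\label{eq:lip}
|F(A)-F(A')|\le C\max_{j,k}|A_{jk}-A'_{jk}| .
\end{equation}
Indeed, $F$ is Lipschitz in the two standard deviations because $\psi$ and $\chi$ are
Lipschitz, and in the correlation by Price's identity. These three numbers are Lipschitz in
the covariance as long as the variances are at least $c/2$. If $A'$ has a smaller variance,
\eqref{eq:lip} holds because $F$ is bounded.

Add an index $0$ with $x^{(h)}_0=(1,\dots,1)/\sqrt m$ and $X^{(h)}_0=1$, and let
$\epsilon_h=\max_{j,k}|\inner{x^{(h)}_j,x^{(h)}_k}-\Sigma^{(h)}_{jk}|$. We apply the
concentration bounds $O(HN^2)$ times, each with $u=C\Lambda_N$. Bernstein's inequality gives
$\epsilon_1\le C\tau$.

For $h\ge2$, condition on earlier layers that obey the norm bounds, so that
$\norm{x^{(h-1)}_j}\le C$. The vectors $(z^{(h)}_{j,r})_j$, $r\in[m]$, are then independent
centered Gaussians whose covariance is the Gram matrix of the $x^{(h-1)}_j$. The increment of
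a Gram entry at layer $h$ is a combination, with coefficients in $[0,\alpha]$, of at most
three terms of the forms
\[
\frac1{\sqrt m}\inner{x^{(h-1)}_j,\sigma(z^{(h)}_k)}
\qquad\text{and}\qquad
\frac1m\inner{\sigma(z^{(h)}_j),\sigma(z^{(h)}_k)} .
\]
By Hoeffding and Bernstein, these are within $C\tau$ of their conditional means
\[
\inner{x^{(h-1)}_j,x^{(h-1)}_0}\,\E\sigma(z^{(h)}_{k,1})
\qquad\text{and}\qquad
\E\sigma(z^{(h)}_{j,1})\sigma(z^{(h)}_{k,1}).
\]
By \eqref{eq:pop} and \eqref{eq:lip}, the means are within $C\epsilon_{h-1}$ of
$\Sigma^{(h-1)}_{j0}\E\sigma(U^{(h)}_k)$ and $\E\sigma(U^{(h)}_j)\sigma(U^{(h)}_k)$. These
are the corresponding terms of $\Sigma^{(h)}-\Sigma^{(h-1)}$. Thus
$\epsilon_h\le(1+C\alpha)\epsilon_{h-1}+C\alpha\tau$, and so $\epsilon_h\le C\tau$ for all
$h$. Finally,
\[
\inner{\nabla_Qf_j,\nabla_Qf_k}=\inner{x^{(H)}_j,x^{(H)}_k}
+\alpha^2\inner{x^{(H-1)}_j,x^{(H-1)}_k}\cdot
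\frac1m\sum_{r=1}^m a_r^2\,1_{\{|a_r|\le3\}}\,\sigma'(z^{(H)}_{j,r})\sigma'(z^{(H)}_{k,r}).
\]
Given the first $H-1$ layers, the summands are independent and bounded. By Hoeffding and
\eqref{eq:lip}, their average is within $C\tau$ of
$\nu\,\E\sigma'(U^{(H)}_j)\sigma'(U^{(H)}_k)$.
\end{proof}

\subsection{The Error Floor}

\begin{lem}[Independence of the Subnetworks]\label{lem:indep}
Suppose that no two inputs are parallel. For each $h\in[H]$, the variable $X^{(h)}_{(i,M)}$
depends on $(i,M)$ only through the prefix $(i,M_2,\dots,M_h)$. No nontrivial linear
combination of these variables, taken over distinct binary prefixes, is almost surely
constant.
\end{lem}

\begin{proof}
The first claim follows by induction, since $X^{(h-1)}_j=X^{(h-1)}_k$ forces
$U^{(h)}_j=U^{(h)}_k$. We prove the second by induction too.

For $h=1$, suppose that $\sum_i\kappa_i\sigma(\inner{w,x_i})$ is constant for almost every,
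hence every, $w$. Fix $i$. For each $k\ne i$, differentiate along a vector that is orthogonal
to $x_k$ and has inner product $1$ with $x_i$. Then differentiate along $x_i$. This leaves
$\kappa_i\sigma^{(n)}\equiv0$. Since $\sigma$ is not a polynomial, $\kappa_i=0$.

For $h\ge2$, let $k$ range over the prefixes at layer $h-1$. Suppose that
\[
\sum_k\kappa_kX^{(h-1)}_k+\sum_k\kappa'_k\big(X^{(h-1)}_k+\alpha\sigma(U^{(h)}_k)\big)
\]
is constant. By independence, both $\sum_k(\kappa_k+\kappa'_k)X^{(h-1)}_k$ and
$\sum_k\kappa'_k\sigma(U^{(h)}_k)$ are constant. By the induction hypothesis,
$\kappa_k+\kappa'_k=0$ for all $k$, and the Gaussian vector $(U^{(h)}_k)_k$ is nondegenerate.
Since $\sigma$ is continuous and nonconstant, every $\kappa'_k$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are finitely many mask sequences for $t$ rounds, so we may fix one. The symbols $O_P$
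and $o_P$ refer to norms as $m\to\infty$, with everything else fixed. We apply
Lemma~\ref{lem:init} to the family $[n]\times(\mathcal M\cup\{\mathbf 1\})$.

\emph{A direction that no worker sees.}
At initialization, consider the component of $x^{(H)}_{(1,\mathbf 1)}$ orthogonal to all
$x^{(H)}_{(i,M)}$ with $i\in[n]$ and $M\in\mathcal M$. Write it as $d_me$, with $d_m\ge0$ and
$\norm e=1$. The Gram matrix of these vectors converges in probability by
Lemma~\ref{lem:init}(ii), and its limit is nonsingular by Lemma~\ref{lem:indep}. Hence $d>0$
and $d_m\to d$ in probability. Regard $e$ as a parameter direction supported on $a$. Let
$J_M$ be the matrix with rows $\nabla f_M(\theta(0),x_i)$. Since $\nabla_af_M=x^{(H)}$,
\begin{equation}\label{eq:blind}
J_Me=0\quad(M\in\mathcal M),\qquad\inner{\nabla f(\theta(0),x_1),e}=d_m .
\end{equation}
Both $e$ and $d_m$ depend only on the matrices $W^{(h)}(0)$. Therefore $\xi=\inner{a(0),e}$
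is $N(0,1)$ and independent of $\theta'(0)=\theta(0)-\xi e$. Run \resist{} from $\theta'(0)$
with the same masks, and call the result $\theta'(t)$. Then $\xi$ is independent of
$(\theta'(t),d_m)$.

\emph{The two runs stay parallel.}
Suppose that $w-\theta(0)=O_P(1)$. By Lemma~\ref{lem:stab}(iv) and Lemma~\ref{lem:init}, each
$\nabla f_M(\cdot,x_i)$ varies by $O_P(\sqrt{\log m/m})$ on the segment from $\theta(0)$ to
$w$. The initial outputs and the $J_M$ are $O_P(1)$, so
\[
\nabla L_M(w)=\nabla L_M(\theta(0))+J_M^\top J_M(w-\theta(0))+o_P(1)=O_P(1).
\]
By induction over the finitely many steps, all iterates of both runs are within $O_P(1)$ of
$\theta(0)$. If two corresponding iterates satisfy $w-w'=\xi e+o_P(1)$, then the last display
and \eqref{eq:blind} give $\nabla L_M(w)-\nabla L_M(w')=o_P(1)$ for $M\in\mathcal M$. The
relation $w-w'=\xi e+o_P(1)$ therefore survives each local step. It survives aggregation by
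\eqref{eq:agg}. Hence $\theta(t)-\theta'(t)=\xi e+o_P(1)$, and by \eqref{eq:blind},
\[
f(\theta(t),x_1)=f(\theta'(t),x_1)+d_m\xi+o_P(1).
\]

\emph{Anti-concentration.}
Given $(\theta'(t),d_m)$ with $d_m>0$, the sum of the first two terms on the right has
density at most $1/(\sqrt{2\pi}\,d_m)$. The event $L(\theta(t))\le u$ confines
$f(\theta(t),x_1)$ to a fixed interval of length $2\sqrt{2u}$. Its probability thus has upper
limit at most $2\sqrt{u/\pi}/d$, which proves the first bound. For the second,
\[
\PP\big(L(\theta(t))\le q^tL(\theta(0))\big)
\le\PP\big(L(\theta(0))>q^{-t/2}\big)+\PP\big(L(\theta(t))\le q^{t/2}\big),
\]
and $L(\theta(0))=O_P(1)$.
\end{proof}

\begin{rem}[Rescaling at evaluation]\label{rem:scale}
Suppose that all workers hold block $H$, and that the whole network is evaluated with a mask
$M^*\in[0,1]^{H-1}\setminus\mathcal M$ with $M^*_H=1$. The proof applies unchanged once the
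limiting Gram matrix is known to be nonsingular. The variables $X^{(H-1)}_j$ are pairwise
non-proportional. Indeed, if $X^{(H-1)}_j=\kappa X^{(H-1)}_k$, then by independence each
layer contributes a constant to the difference. Layer $1$ forces equal inputs and $\kappa=1$,
and the first layer at which the masks differ gives a contradiction. Thus
$U^{(H)}_j=\inner{w,v_j}$ for a standard Gaussian vector $w$ and pairwise non-parallel
vectors $v_j$. The differentiation in Lemma~\ref{lem:indep} now gives
$\Sigma^{(H)}\succeq\alpha^2\operatorname{Cov}\sigma(U^{(H)})\succ0$.
\end{rem}

\begin{rem}[Order of the floor]\label{rem:sharp}
Take $n=1$, $H=4$, $S=2$, and the masks $M=(1,0,1)$ and $M'=(0,1,1)$. We omit the input
index. Layers $1,2,3$ contribute independent terms to
$X^{(4)}_{\mathbf 1}-\kappa X^{(4)}_M-\kappa'X^{(4)}_{M'}$. Their standard deviations are at
least
\[
c|1-\kappa-\kappa'|,\qquad c\alpha|1-\kappa|,\qquad c\alpha|1-\kappa'|-C\alpha^2 ,
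\]
where the last bound uses $\norm{U^{(3)}_{\mathbf 1}-U^{(3)}_{M'}}_{L^2}\le C\alpha$. One of
the three absolute values is at least $1/3$. So $d\ge c\,\cres$ for small $\cres$. By
Theorem~\ref{thm:lower}, for each $t$ and all large $m$ we have
$L(\theta(t))\ge c\,\cres^2$ with probability at least $1/2$.
\end{rem}

\subsection{The Convergence Rate}

Assume \eqref{eq:ourhyp}, and work on the event of Lemma~\ref{lem:init} for the family
$\{(i,\mathbf 1):i\in[n]\}$. By part (iii) of that lemma, we can fix $C_0$ so that
$R=C_0n\Lambda$ is at least $L(\theta(0))+n\Lambda$. Put
\[
\rho=6\sqrt{R/\lambda},\qquad
\mathcal B=\{w:\norm{w-\theta(0)}\le2\rho\},\qquad
E=\sqrt{\lambda\Phi/(32S)} .
\]
We take $C_1,C_2$ large and $c_1$ small. The constants $c,C$ do not depend on these choices.
From \eqref{eq:ourhyp} and \eqref{eq:pop} we get $m\ge H$ and
\begin{equation}\label{eq:sizes}
\Lambda\le2\log m,\qquad
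c\Lambda\le\rho^2\le C\sqrt{m\Lambda},\qquad
\frac{n\rho^2}{m}\le\frac{C\lambda}{C_1},\qquad
n\tau\le\frac{\lambda}{\sqrt{C_1}} .
\end{equation}
In particular $2\rho\le\sqrt m$, so $\mathcal B\subset\mathcal R$.

\begin{lem}[Geometry of the Loss]\label{lem:geom}
There is $\beta=Cn$ with the following property. Let $\theta,w\in\mathcal B$ with
$L(\theta)\le R$, and let $D_M$ be a local direction in a round that starts at $\theta$.
Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{\nabla L(\theta)}^2\ge\frac32\lambda L(\theta)$;
\item $\norm{\nabla L(w)-\nabla L(\theta)}\le\beta\norm{w-\theta}$;
\item $\norm{D_M(w)-\nabla L(\theta)}\le E+\beta\norm{w-\theta}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $J(\theta)$ have rows $\nabla_Qf(\theta,x_i)$. By Lemma~\ref{lem:init}(ii) and
\eqref{eq:sizes}, $\lambda_{\min}(JJ^\top)\ge\nu\lambda-Cn\tau\ge0.9\lambda$ at $\theta(0)$.
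Now move from $\theta(0)$ to $\theta$. Since $|a_r(0)|\le3$ on $Q$, the restriction of
$s^{(H)}$ to $Q$ changes by at most $C\norm{\Delta a}+C\norm{\Delta z^{(H)}}\le C\rho$. By
\eqref{eq:back} and Lemma~\ref{lem:stab}(iii), each row of $J$ changes by at most
$C\rho/\sqrt m$. So $\norm{\Delta J}_{\rm op}\le C\rho\sqrt{n/m}\le0.08\sqrt\lambda$. Since
$(\sqrt{0.9}-0.08)^2>3/4$, the residual vector $r=(f(\theta,x_i)-y_i)_i$ satisfies
\[
\norm{\nabla L(\theta)}^2\ge\norm{J(\theta)^\top r}^2\ge\tfrac34\lambda\norm r^2
=\tfrac32\lambda L(\theta).
\]

(ii) Write
\[
\nabla L(w)-\nabla L(\theta)=\sum_i\big(f(w,x_i)-f(\theta,x_i)\big)\nabla f(w,x_i)
+\sum_ir_i\big(\nabla f(w,x_i)-\nabla f(\theta,x_i)\big).
\]
The first sum has norm at most $Cn\norm{w-\theta}$. For the second,
$\sum_i|r_i|\le\sqrt{2nR}\le Cn\sqrt\Lambda$. Also $B(\theta)\le C\rho\sqrt{\log m}$ for
every input, by Lemma~\ref{lem:stab}(iv) and Lemma~\ref{lem:init}(iii). So the second sum has
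norm at most $Cn\norm{w-\theta}$ times $(\rho^2\Lambda\log m/m)^{1/2}$. By \eqref{eq:sizes},
this factor is at most $C(\log m)^{5/4}m^{-1/4}\le C$.

(iii) If no block is dropped, this is (ii). For the steps \eqref{eq:corrected}, it follows
from Lemma~\ref{lem:stab}(i). In the remaining case, by (ii), it suffices to show that
$\norm{\nabla L_M(w)-\nabla L(w)}\le E$. With all functions evaluated at $(w,x_i)$,
\[
\nabla L_M(w)-\nabla L(w)=\sum_i\big[(f_M-f)\nabla f_M+(f-y_i)(\nabla f_M-\nabla f)\big].
\]
Lemma~\ref{lem:stab}(i) and (ii), Lemma~\ref{lem:init}(iii) and $\sqrt\Lambda\le C\rho$ give
$|f_M-f|\le C\cres(\sqrt H+\rho)$ and $|f-y_i|\le C\rho$. The sum therefore has norm at most
$C\cres n(\sqrt H+\rho)$, which is at most $E$ when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=\eta\ell$ and $L_s=L(\theta(s))$. Let $\phi=0$ in case (a) and $\phi=\Phi$ in
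case (b). In both cases the hypothesis gives $\Phi\le R$ and
$(1+\gamma\lambda t)^2\phi\le n\Lambda$. For small $c_1$ we have $\beta\gamma\sqrt S\le1/8$
and $\gamma\lambda\le1$. We show by induction on $s\le t$ that
\begin{equation}\label{eq:ind}
L_s\le(1-\gamma\lambda/2)^sL_0+\phi,\qquad\norm{\theta(s)-\theta(0)}\le\rho .
\end{equation}
This is clear for $s=0$. Suppose that it holds up to some $s<t$. In particular $L_s\le R$.

\emph{A round is one biased gradient step.}
Let $p=\nabla L(\theta(s))$. Then $\norm p+E\le C\sqrt{nR}$, while $\rho\ge c\sqrt R$. So
$2\gamma\sqrt S(\norm p+E)\le\rho$ for small $c_1$. Consider a local iterate $w$ within
$2\gamma(\norm p+E)$ of $\theta(s)$. It lies in $\mathcal B$, and
Lemma~\ref{lem:geom}(iii) gives
\begin{equation}\label{eq:local}
\norm{D_M(w)-p}\le E+\frac{\norm p+E}{4\sqrt S}.
\end{equation}
The next local step thus has length at most $2\eta(\norm p+E)$. Hence \eqref{eq:local} holds
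at all $\ell$ steps of every worker. Write $\theta(s+1)=\theta(s)-\gamma g$. The vector $g$
is the mean, over the $\ell$ steps, of $\mathcal A$ applied to the $S$ local directions. By
\eqref{eq:agg} and \eqref{eq:local},
\[
\norm{g-p}\le\tfrac14\norm p+2\sqrt S\,E .
\]
It follows that $\gamma\norm g\le\rho$, so $\theta(s+1)\in\mathcal B$. It also follows that
\[
\norm{g-p}^2\le\tfrac18\norm p^2+\tfrac14\lambda\Phi\le\tfrac13\norm p^2+\lambda\phi .
\]
In case (a), the last step uses $\frac14\lambda\Phi\le\frac14\lambda L_s\le\frac16\norm p^2$,
by Lemma~\ref{lem:geom}(i).

\emph{Descent.}
Use Lemma~\ref{lem:geom}(ii), then the identity
$2\inner{p,g}=\norm p^2+\norm g^2-\norm{g-p}^2$, and then Lemma~\ref{lem:geom}(i):
\begin{align}
L_{s+1}&\le L_s-\gamma\inner{p,g}+\frac{\beta\gamma^2}2\norm g^2
\le L_s-\frac\gamma3\norm p^2-\frac\gamma4\norm g^2+\frac{\gamma\lambda\phi}2\notag\\
&\le L_s-\frac{\gamma\lambda}2(L_s-\phi)-\frac\gamma4\norm g^2 .\label{eq:descent}
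\end{align}
Hence $L_{s+1}-\phi\le(1-\gamma\lambda/2)(L_s-\phi)$, which gives the first half of
\eqref{eq:ind} for $s+1$.

\emph{Distance traveled.}
Put $V_s=L_s+\phi$. By \eqref{eq:descent} and the AM--GM inequality,
\[
V_s-V_{s+1}+\gamma\lambda\phi\ \ge\ \frac{\gamma\lambda}2V_s+\frac\gamma4\norm g^2
\ \ge\ \gamma\norm g\sqrt{\lambda V_s/2}.
\]
Divide by $\sqrt{V_s}$, and use $V_s\ge\phi$ and the concavity of the square root:
\[
\sqrt{\lambda/2}\;\norm{\theta(s+1)-\theta(s)}
\le2\big(\sqrt{V_s}-\sqrt{V_{s+1}}\big)+\gamma\lambda\sqrt\phi .
\]
If $V_s=0$, then $g=0$ by \eqref{eq:descent}, and this bound is trivial. The same bound holds
for the earlier rounds. Summing them gives
\[
\norm{\theta(s+1)-\theta(0)}
\le\sqrt{2/\lambda}\,\big(2\sqrt{L_0}+(2+\gamma\lambda t)\sqrt\phi\big)
\le4\sqrt{2R/\lambda}\le\rho .
\]
This completes the induction, and \eqref{eq:ind} at $s=t$ gives (a) and (b).
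\end{proof}

\end{document}
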